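\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\emph{Proof:}}{\hspace{\stretch{1}}\rule{1ex}{1ex}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}
\title{A short pathwise proof of noise-to-state stability criteria for
random nonlinear systems with time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao and Zhang gave two Lyapunov criteria for locally Lipschitz delay
systems driven by a piecewise continuous disturbance with bounded $r$-th
moment. This paper gives short, self-contained proofs of them. First, the
global solution is constructed from a single equation, truncated at a
random radius that is known in advance. Second, under linear dissipation,
the moment estimate follows from an integrating factor. Third, convex
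dissipation is reduced to the linear case, which gives stability in
probability with explicit gains. Two examples show where the original
statements need care. The limits in the definitions of ultimate boundedness
may not exist. Also, if the dissipation inequality has a positive constant
term and the disturbance vanishes on an initial interval, the moment
estimate holds but noise-to-state stability can fail.
\end{abstract}

\begin{IEEEkeywords}
Random nonlinear systems, time-varying delay, noise-to-state stability,
pathwise estimates.
\end{IEEEkeywords}

\section{Introduction}
Transport, communication and actuation all take time, so the motion of a
controlled plant often depends on its past. Such a plant is usually exposed
to random forcing as well. When the forcing has finite power, a natural
model is a delay differential equation whose input is a stochastic process
with piecewise continuous paths. Two basic questions are whether the
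solution exists for all time, and whether its size is controlled by a moment
of the input. The second property is noise-to-state stability, a stochastic
counterpart of input-to-state stability \cite{Sontag,Deng}.

For systems without delay, the Lyapunov approach to these questions goes
back to Khasminskii \cite[Ch.~1]{Khas}, and Wu \cite{Wu} established
criteria for noise-to-state stability. Yao and Zhang \cite{YZ} treated
time-varying delay. Their main results are a criterion in the moment sense
and a criterion in probability \cite[Theorems 1 and 2]{YZ}. They obtain the
solution by patching a sequence of truncated solutions, and exclude
explosion by stopping times, Gronwall's inequality and a bound on exit
probabilities. Stability is then derived from a differential inequality for
the mean $EV$ of the Lyapunov functional. This step uses a comparison lemma
for Dini derivatives in the first criterion, and Jensen's inequality with an
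argument from \cite{Wu} in the second. For It\^o equations, the latter route
is carried out in detail in \cite[Theorem 3.6]{MC}: one proves that $EV$ is
finite and continuous, compares it with the solution of a scalar nonlinear
equation, and shows that this equation is input-to-state stable.

None of these steps is needed if all estimates are made on sample paths and
expectations are taken last. The contributions of this paper are as
follows.\\
(1) The Lyapunov inequality bounds every trajectory by an adapted process
that does not involve the solution. After truncation at this bound, one
Picard iteration gives global existence, uniqueness and adaptedness.\\
(2) Both criteria are derived from the same integrating-factor formula. A
convex dissipation rate is replaced by one affine minorant, so that $EV$
never appears.\\
(3) The statements of \cite{YZ} are made precise. Their conclusions are
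proved in all cases but one, and a counterexample is given for that case.

The tools are classical. Integrating a linear Lyapunov inequality along
paths before averaging is Khasminskii's idea \cite[Ch.~1]{Khas}. Truncation
at a known bound is familiar from the method of lower and upper solutions
\cite{DH}. Families of linear inequalities with offsets are used to obtain
nonexponential decay in the theory of weak Poincar\'e inequalities
\cite{RW}. What is offered here is their combination into a short proof. No
result of the cited works is used in it.

Section II describes the system and constructs its solution. Section III
proves the two criteria. Section IV contains the examples, and Section V
concludes.

{\bfseries Notation:}
$|\cdot|$ is the Euclidean norm and $\mathbb{R}_+=[0,\infty)$. For a
continuous path $x$, the segment $x_t$ is given by $x_t(\theta)=x(t+\theta)$,
$-\tau\le\theta\le0$, and $|x_t|$ is its supremum norm. Class $\mathcal K$
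consists of the continuous, strictly increasing functions
$\mathbb{R}_+\to\mathbb{R}_+$ that vanish at $0$, and $\mathcal K_\infty$ of
the unbounded ones. We write $\beta\in\mathcal{KL}$ if
$\beta(\cdot,h)\in\mathcal K$ for each $h\ge0$, and $\beta(s,\cdot)$ is
nonincreasing with limit $0$ for each $s\ge0$.

\section{Preliminaries}
\subsection{The system and its Lyapunov functionals}
On a complete filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge t_0},P)$, consider for $t\ge t_0$
\begin{equation}\label{sys}
\dot x=f(t,x(t-\tau(t)),x)+g(t,x(t-\tau(t)),x)\xi(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$ and $x=\varphi$ on $[t_0-\tau,t_0]$. The initial
function $\varphi$ is continuous and $\mathcal F_{t_0}$-measurable, and its
supremum norm $|\varphi|$ has a finite essential supremum $\|\varphi\|$. The
following assumptions of \cite{YZ} are in force throughout.

\textbf{H1}: The delay $\tau(\cdot)$ is Borel with values in $[0,\tau]$. The
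functions $f$ and $g$ are Borel, and are Lipschitz in their last two
arguments on bounded sets, uniformly in $t$. Both $f(t,0,0)$ and $g(t,0,0)$
are bounded.

\textbf{H2}: The vector process $\xi$ is adapted and has piecewise
continuous paths. For some constants $r\ge1$ and $K>0$,
\[
w(t):=\sup_{t_0\le s\le t}E|\xi(s)|^r<K,\qquad t\ge t_0 .
\]

Inside time integrals, $\xi(s)$ may be replaced by its left limit. The
latter is progressively measurable, and its $r$-th moment is at most $w(s)$
by Fatou's lemma. We use this without further mention when we apply
Tonelli's theorem or say that an integral is adapted.

\begin{definition}
For fixed $\omega$, a \emph{trajectory} is a continuous function on an
interval $[t_0-\tau,T]$ or $[t_0-\tau,\infty)$ that extends $\varphi$ and
satisfies the integral form of (\ref{sys}). A \emph{solution} is a
continuous adapted process on $[t_0-\tau,\infty)$ whose paths are almost
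surely trajectories. Uniqueness means uniqueness up to indistinguishability.
\end{definition}

A \emph{Lyapunov functional} is a map
$V:[t_0,\infty)\times C([-\tau,0];\mathbb{R}^n)\to\mathbb{R}_+$ such that
$V(t):=V(t,x_t)$ is continuous along trajectories. This covers functions
$V(t,x(t))$ as well as the Lyapunov--Krasovskii functionals used in the
applications in \cite{YZ}. An inequality $\dot V\le\eta$ means that, for
almost every $\omega$, every trajectory satisfies
\[
V(t)-V(s)\le\int_s^t\eta(u)\,du,\qquad t_0\le s\le t .
\]
For $V$ of class $C^1$, this follows from the usual pointwise inequality.

If $\dot V\le-\lambda V+\eta$ on a trajectory for a number $\lambda>0$, the
product rule for Stieltjes measures gives
$d(e^{\lambda t}V)=e^{\lambda t}(dV+\lambda V\,dt)\le e^{\lambda t}\eta\,dt$.
Hence
\begin{equation}\label{factor}
V(t)\le e^{-\lambda(t-t_0)}V(t_0)+\int_{t_0}^te^{-\lambda(t-s)}\eta(s)\,ds .
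\end{equation}

\subsection{Existence and uniqueness of the solution}
\begin{lemma}\label{lem}
Suppose that a Lyapunov functional satisfies
\begin{equation}\label{sandwich}
\gamma_1(|x(t)|)\le V(t)\le\gamma_2(|x_t|)
\end{equation}
with $\gamma_1,\gamma_2\in\mathcal K_\infty$, and
$\dot V\le a(1+|\xi|^r)$ with a constant $a>0$. Then (\ref{sys}) has a
unique solution.
\end{lemma}

\begin{proof}
The process
\[
R(t)=1+|\varphi|+\gamma_1^{-1}\Big(\gamma_2(|\varphi|)
+a\int_{t_0}^t(1+|\xi|^r)\,ds\Big)
\]
is continuous, nondecreasing and adapted. By hypothesis, almost surely every
trajectory satisfies $|x(t)|\le R(t)-1$ for as long as it is defined. Let
$\pi_t$ be the projection onto the closed ball of radius $R(t)$ about $0$.
Let $H(t,x_t)$ be the right side of (\ref{sys}) with $\pi_t$ applied to both
state arguments, and consider
\begin{equation}\label{trunc}
x(t)=\varphi(t_0)+\int_{t_0}^tH(s,x_s)\,ds,\qquad t\ge t_0,
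\end{equation}
with initial function $\varphi$.

Almost surely, (\ref{sys}) and (\ref{trunc}) are solved by the same paths.
Indeed, the projections are inactive on a trajectory. Conversely, if a path
solving (\ref{trunc}) first reached $|x(T)|=R(T)$ at a time $T$, it would be
a trajectory up to $T$, forcing $|x(T)|\le R(T)-1$. So the projections are
inactive on this path too.

Now solve (\ref{trunc}) by Picard iteration from
$x^0(t)=\varphi(\min\{t,t_0\})$. For fixed $\omega$ and $T$, both $R$ and
$\xi$ are bounded on $[t_0,T]$, and $\pi_t$ is $1$-Lipschitz. By
\textbf{H1}, there is an $L$ such that $H(t,\cdot)$ is bounded by $L$ and is
$L$-Lipschitz for all $t\in[t_0,T]$. For these $t$, induction gives
\[
\sup_{s\le t}|x^{j+1}(s)-x^j(s)|\le\frac{(L(t-t_0))^{j+1}}{(j+1)!}.
\]
Thus the iterates converge locally uniformly to a path solving
(\ref{trunc}). The same induction works with any such path in place of
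$x^{j+1}$, which proves uniqueness. Each iterate is continuous and adapted,
and hence so is the limit.
\end{proof}

\section{Main results}
We first recall the stability notions of \cite{YZ}. In each definition, the
inequality is required for all initial functions $\varphi$.

\begin{definition}\label{defnss}
Let $m>0$. System (\ref{sys}) is \emph{noise-to-state stable in the $m$-th
moment} (NSS-$m$-M) if there are $\beta\in\mathcal{KL}$ and
$\sigma\in\mathcal K$ such that, for all $t\ge t_0$,
\[
E|x(t)|^m\le\beta(\|\varphi\|,t-t_0)+\sigma(w(t)).
\]
It is \emph{noise-to-state stable in probability} (NSS-P) if for each
$\varepsilon>0$ there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$
such that, for all $t\ge t_0$,
\[
P\{|x(t)|>\beta(|\varphi|,t-t_0)+\sigma(w(t))\}\le\varepsilon .
\]
\end{definition}

\begin{definition}\label{defub}
The state is \emph{ultimately bounded in the $m$-th moment} (UB-$m$-M) if
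$\limsup_{t\to\infty}E|x(t)|^m\le\sigma(K)$ for some $\sigma\in\mathcal K$.
It is \emph{ultimately bounded in probability} (UB-P) if for each
$\varepsilon>0$ there is $\sigma\in\mathcal K$ with
$P\{\liminf_{t\to\infty}|x(t)|>\sigma(K)\}<\varepsilon$.
\end{definition}

\begin{remark}
In \cite{YZ}, both parts of Definition \ref{defub} are written with $\lim$.
The forms above give those statements wherever the limits exist. Example 2
shows that the limits need not exist, and that Theorem \ref{thm2} would be
false with $\limsup$ in the definition of UB-P. The bound in NSS-$m$-M uses
$\|\varphi\|$ because its left side is not random.
\end{remark}

The first criterion corresponds to \cite[Theorem 1]{YZ}.

\begin{theorem}\label{thm1}
Assume \textbf{H1} and \textbf{H2}. Suppose that a Lyapunov functional
satisfies
\begin{gather}
c_1|x(t)|^m\le V(t)\le c_2|x_t|^m,\label{a1}\\
\dot V\le-cV+c_3|\xi|^r+d_c,\label{a2}
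\end{gather}
with constants $m,c,c_1,c_2,c_3>0$ and $d_c\ge0$. Then:\\
(i) System (\ref{sys}) has a unique solution.\\
(ii) For all $t\ge t_0$,
\begin{align}
E|x(t)|^m\le{}&\frac{c_2}{c_1}e^{-c(t-t_0)}E|\varphi|^m\nonumber\\
&+\frac{c_3w(t)+d_c}{cc_1}\big(1-e^{-c(t-t_0)}\big).\label{moment}
\end{align}
The system is NSS-$m$-M if $d_c=0$. It is also NSS-$m$-M, with a gain
$\sigma$ depending on $w$, if $w(t)>0$ for all $t>t_0$.\\
(iii) The state is UB-$m$-M, with the bound $(c_3K+d_c)/(cc_1)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem} gives (i). By (\ref{factor}), (\ref{a1}) and (\ref{a2}),
almost surely
\begin{align*}
c_1|x(t)|^m\le{}&c_2e^{-c(t-t_0)}|\varphi|^m\\
&+\int_{t_0}^te^{-c(t-s)}\big(c_3|\xi(s)|^r+d_c\big)\,ds .
\end{align*}
Taking expectations gives (\ref{moment}). Letting $t\to\infty$ gives (iii),
with $\sigma(s)=(c_3+d_c/K)s/(cc_1)$.

For NSS-$m$-M, take $\beta(s,h)=(c_2/c_1)s^me^{-ch}$. If $d_c=0$, take
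$\sigma(s)=c_3s/(cc_1)$. If $w>0$ on $(t_0,\infty)$, take
$\sigma(s)=(c_3s+d_c\kappa(s))/(cc_1)$, where
\[
\kappa(s)=\int_{t_0}^\infty ce^{-c(u-t_0)}\min\{1,s/w(u)\}\,du .
\]
This $\kappa$ is continuous, nondecreasing and zero at $0$. Since $w$ is
nondecreasing, $\kappa(w(t))\ge1-e^{-c(t-t_0)}$, as required.
\end{proof}

\begin{remark}
Estimate (\ref{moment}) sharpens \cite[(22)]{YZ}, which is the inequality
proved there and has $K$ in place of $w(t)$. The statement in \cite{YZ} also
asserts NSS-$m$-M in the one case omitted from (ii), namely $d_c>0$ and
$w(t_1)=0$ for some $t_1>t_0$. That assertion is false, as Example 1 shows.
Estimate (\ref{moment}) still holds in this case. Bounds with such a
constant offset are known as practical stability; see, e.g., \cite{JZA}.
\end{remark}

The second criterion corresponds to \cite[Theorem 2]{YZ}. There the
one-variable functions $\gamma_1,\gamma_2$ are said to belong to
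$\mathcal{KL}$. We read this as $\mathcal K_\infty$, since the proof in
\cite{YZ} uses radial unboundedness and the inverse $\gamma_2^{-1}$.

\begin{theorem}\label{thm2}
Assume \textbf{H1} and \textbf{H2}. Suppose that a Lyapunov functional
satisfies (\ref{sandwich}) with $\gamma_1,\gamma_2\in\mathcal K_\infty$, and
\begin{equation}\label{b2}
\dot V\le-\gamma(|x_t|)+a_0|\xi|^r
\end{equation}
with $\gamma\in\mathcal K$ and $a_0>0$. Then (\ref{sys}) has a unique
solution. If $\alpha=\gamma\circ\gamma_2^{-1}$ is convex, then the system is
NSS-P and its state is UB-P.
\end{theorem}

\begin{proof}
Lemma \ref{lem} gives the solution. Let $\alpha$ be convex. Then the slope
$\lambda(\delta)=\alpha(\delta)/\delta$ is positive and nondecreasing in
$\delta>0$. Hence $\alpha\in\mathcal K_\infty$, and
\[
\alpha(v)\ge\lambda(\delta)(v-\delta),\qquad v\ge0,\ \delta>0,
\]
as one sees separately for $v\le\delta$ and $v\ge\delta$. Since
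$\gamma(|x_t|)\ge\alpha(V)$, it follows that
$\dot V\le-\lambda(\delta)(V-\delta)+a_0|\xi|^r$. Fix $t$ and put $h=t-t_0$.
By (\ref{factor}), almost surely and for all $\delta>0$ at once,
\begin{equation}\label{family}
V(t)\le e^{-\lambda(\delta)h}\gamma_2(|\varphi|)+\delta+Z_\delta,
\end{equation}
where $Z_\delta=a_0\int_{t_0}^te^{-\lambda(\delta)(t-s)}|\xi(s)|^r\,ds$ is
nonincreasing in $\delta$.

Let $b(\cdot,h)$ be the inverse of $p\mapsto p+h\alpha(p)$. It is
nonincreasing in $h$, and $b(v,h)\le\alpha^{-1}(v/h)$ for $h>0$, so
$b\in\mathcal{KL}$. Put $p=b(\gamma_2(|\varphi|),h)$, take any number
$q>\alpha^{-1}(a_0w(t))$, and choose $\delta=p+q$. Then
\[
\gamma_2(|\varphi|)\le\delta+h\alpha(\delta)
=\delta(1+\lambda(\delta)h)\le\delta e^{\lambda(\delta)h},
\]
so (\ref{family}) yields $\gamma_1(|x(t)|)\le2p+2q+Z_q$. Moreover,
$EZ_q\le a_0w(t)/\lambda(q)\le q$. By Markov's inequality,
\[
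P\{\gamma_1(|x(t)|)>2p+(2+1/\varepsilon)q\}\le\varepsilon .
\]
Let $q\downarrow\alpha^{-1}(a_0w(t))$ and use
$\gamma_1^{-1}(u+v)\le\gamma_1^{-1}(2u)+\gamma_1^{-1}(2v)$. This proves
NSS-P with
\begin{align*}
\beta(s,h)&=\gamma_1^{-1}\big(4b(\gamma_2(s),h)\big),\\
\sigma(s)&=\gamma_1^{-1}\big((4+2/\varepsilon)\alpha^{-1}(a_0s)\big).
\end{align*}

For all large $t$ we have $\beta(\|\varphi\|,t-t_0)\le\sigma(K)$, and hence
$P\{|x(t)|>2\sigma(K)\}\le\varepsilon$. Fatou's lemma along integer times
gives $P\{\liminf_{t\to\infty}|x(t)|>2\sigma(K)\}\le\varepsilon$. Replacing
$\varepsilon$ by $\varepsilon/2$ proves UB-P.
\end{proof}

\begin{remark}
The proof uses (\ref{b2}) only through
$\dot V\le-\alpha(V)+a_0|\xi|^r$, so it covers the variant in
\cite[Remark 2(ii)]{YZ}. In both theorems, $K$ is needed only for ultimate
boundedness. The other conclusions hold whenever $w(t)$ is finite for every
$t$, which includes the exponentially growing moments of
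\cite[Remark 3]{YZ}.
\end{remark}

\section{Examples}
\textbf{Example 1:}
Let $d_c>0$, and let $\xi$ be any disturbance with $w(t_1)=0$ for some
$t_1>t_0$. Consider the scalar system $\dot x=-x+\sqrt{d_c}$, with $g=0$.
The function $V=x^2$ satisfies (\ref{a1}) with $m=2$, and
\[
\dot V=-2x^2+2\sqrt{d_c}\,x\le-V+d_c .
\]
For $\varphi=0$ we have $x(t_1)=\sqrt{d_c}\,(1-e^{-(t_1-t_0)})>0$, whereas
NSS-$2$-M would give $x(t_1)^2\le\beta(0,t_1-t_0)+\sigma(0)=0$. Thus there is
a counterexample for every pair $(d_c,\xi)$ excluded in Theorem
\ref{thm1}(ii).

\textbf{Example 2:}
Let $t_0=0$, and consider the scalar system $\dot x=-x+\xi$ with
\[
V(t)=\max_{-\tau\le\theta\le0}e^{\theta}|x(t+\theta)| .
\]
Then $\max\{|x(t)|,e^{-\tau}|x_t|\}\le V(t)\le|x_t|$. For $0\le s\le u$,
\[
e^u|x(u)|\le e^s|x(s)|+\int_s^ue^v|\xi(v)|\,dv .
\]
Since $e^tV(t)=\max_{t-\tau\le u\le t}e^u|x(u)|$, this gives
$d(e^tV)\le e^t|\xi|\,dt$. Therefore
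\[
\dot V\le-V+|\xi|\le-e^{-\tau}|x_t|+|\xi| ,
\]
and both theorems apply, with $m=r=1$, $d_c=0$ and $\alpha(v)=e^{-\tau}v$.

Take $\varphi=0$. If $\xi(t)=\sin t$, then
$x(t)=(\sin t-\cos t+e^{-t})/2$, so neither $|x(t)|$ nor $E|x(t)|$ has a
limit. Next let $\xi(t)=\zeta_j$ on $[j,j+1)$, where the $\zeta_j$ are
independent exponential variables of mean $1$. Then
$x(j+1)\ge(1-e^{-1})\zeta_j$, so $\limsup_{t\to\infty}|x(t)|=\infty$ almost
surely. Hence UB-P cannot be strengthened to a bound on the upper limit of
the paths.

\section{Conclusion}
The two criteria of \cite{YZ}, in the precise form of Theorems \ref{thm1}
and \ref{thm2}, rest on one Picard iteration and one integrating factor. The
criterion in probability needs in addition only an affine minorant and the
inequalities of Markov and Fatou. The argument uses that the dissipation
inequality holds along sample paths. It does not address It\^o equations, or
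hypotheses imposed only on $E\dot V$.

\end{document}
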